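# Boundary-Driven Instance-Weighted $k$-means: Optimal Error Exponents without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance weighting is meant to protect $k$-means from outliers, ambiguous points and irregular cluster shapes. We determine the error exponent it can reach when the clusters are arbitrary, unknown log-concave distributions. Our algorithm, K-Edge, moves centroids toward the least confident points of a cluster and away from the most confident ones. Starting from rough labels, it matches the best hyperplanes that could be chosen with full knowledge of the mixture, up to a vanishing margin. The only other losses are the fraction $\zeta$ of adversarial outliers and a sampling term of order $d/n$, up to a logarithm. Both are unavoidable even when all labels are given. In fixed dimension, K-Edge attains the Bayes exponent and the sharp threshold for exact recovery, which were previously known for specified parametric families. Weighting by confidence, as in the recent K-Sil method, has at bounded temperature no better exponent than plain $k$-means, and that exponent can be worse than optimal by an arbitrarily large factor.

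## 1 Introduction

The $k$-means rule separates two clusters by the bisector of their means. For elongated, skewed or non-Gaussian clusters this is usually the wrong hyperplane, and the loss appears in the exponent of the error probability. The known remedies fit a parametric model, such as Gaussians with unknown covariances [3] or a specified exponential family [4].

Semoglou, Likas and Pavlopoulos [1] proposed a model-free alternative, K-Sil. Let $a$ and $b$ be the distances from a point to its own centroid and to the nearest rival. K-Sil gives the point weight $e^{\tau s}$, where $s=1-a/b$ is a silhouette score and $\tau>0$ is a temperature. They report gains on real data and prove local convergence in a regime where no label ever changes. This leaves open whether weighting can provably reduce the error, and leads to the question we study:

*When the shapes of the clusters are unknown, how small can instance weighting make the error, and which points should receive the weight?*

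We answer it for log-concave mixtures, a class that includes Gaussian, Laplace and uniform clusters. Each cluster may have a different shape.

- **Boundary weighting matches the best hyperplanes.** Suppose each pair of clusters is separated, up to probability $\epsilon$, by a slab of relative half-width $\eta$. Then K-Edge has error at most $(\epsilon+\zeta+\tilde O(d/n))^{1+c\eta}$ (Theorem 1). The margin $\eta$ may tend to zero with the error.
- **In low dimension it matches the Bayes rule** for a slightly dilated mixture (Theorem 2). This gives optimal exponents and the sharp exact recovery threshold with no knowledge of the noise law (Corollary 1).
- **Labels would not help.** Any method, even a supervised one, can be forced to have error of order at least $\eta\max\{\epsilon,\zeta,d/n\}^{1+C\eta}$ (Theorem 3).
- **Confidence weighting does not reach these rates** (Propositions 1 and 2).

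The mechanism is extrapolation. Rough labels locate the quantiles of a cluster down to about the labelling error. If a hyperplane clears those quantiles by a small margin, log-concavity forces its error to be much smaller than the labelling error. Relabelling and repeating drives the error down until no such hyperplane exists.

Like the guarantees in [2–4], ours start from a weakly accurate labelling. Our constants are large, and we report no experiments.

## 2 Related work

**Optimal error rates.** Lu and Zhou [2] proved that Lloyd's algorithm attains the exponent $\Delta^2/8\sigma^2$ for sub-Gaussian clusters at distance $\Delta$, which is optimal for spherical Gaussians. Jana, Yang and Kulkarni [5] retain this exponent under outliers. The closest results to ours are those of Chen and Zhang [3] for anisotropic Gaussians and of Dreveton et al. [4] for Laplace and exponential-family mixtures. Both use the form of the density. This lets them go below the level $d/n$ in high dimension, which Theorem 3 rules out for general log-concave clusters. To our knowledge, no earlier algorithm attains optimal exponents while adapting to unknown cluster shapes.

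**Log-concave mixtures and self-training.** Spectral methods [6, 7] cluster mixtures whose means are far apart, and can supply our initial labels. Boedihardjo and Xie [8] study recovery of the weights, means and covariances of two log-concave components. Frei et al. [9] show that self-training approaches the Bayes rule under rotationally symmetric noise, where the bisector is already optimal. Wei et al. [10] analyze self-training under an expansion assumption. In our argument, log-concavity of the tails plays that role.

**Weighting and margins.** Nock and Nielsen [11] proposed emphasizing hard points in clustering, and Zhang, Tsang and Kwok [12] alternate between labels and large-margin classifiers. Our inner loop is a perceptron [13] run on reduced convex hulls [14]. Removing outliers within a band near the boundary follows Awasthi, Balcan and Long [15]. The filter comes from [16], and the rounding argument in L.2 from [17]. Anderson and Bahadur [18] studied the best hyperplane between Gaussians with unequal covariances.

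## 3 Methodology

### 3.1 Data and notation

Let $P_1,\dots,P_k$, with $k\ge2$, have log-concave densities $p_j$ on $\mathbb R^d$, means $m_j$, covariances $\Sigma_j$ and mixing weights $\pi_j\ge\alpha$. Draw $n\ge d$ independent pairs $(x_i^\circ,y_i)$ with $\Pr(y_i=j)=\pi_j$ and $x_i^\circ\sim P_{y_i}$. An adversary inspects the sample and replaces at most $\zeta n$ of the points. We observe only the resulting points $x_1,\dots,x_n$.

A labelling is *$\epsilon$-accurate* if it differs from $(y_i)$ at no more than $\epsilon n$ indices. A *rule* is a map $c:\mathbb R^d\to\{0,1,\dots,k\}$, where $0$ means unassigned. Its risk is
$$\mathcal R(c)=\max_j P_j(c\ne j).$$
For a failure probability $\delta$, put
$$\nu=C_0k^2\,\frac{d\log(en/d)+\log(k/\delta)}{n}.$$
The letters $C,C_0,C_1,\dots$ and $c,c_0,c'$, when used as numbers, denote positive universal constants. We write $\bar\Phi$ for the standard normal tail. The algorithm receives $\alpha$, $\zeta$ and the bounds $\sigma,\kappa,\epsilon_0$ of §4.1.

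### 3.2 The benchmark

The mixture is **$(\epsilon,\eta)$-separable** if for each pair $j\ne l$ there is an affine function $f$ with
$$f(m_j)-f(m_l)=1,\qquad P_j(f\le\eta)\le\epsilon,\qquad P_l(f\ge-\eta)\le\epsilon. \tag{1}$$
For $\eta=0$, this says that some hyperplane between the two clusters has error at most $\epsilon$. The property persists when $\epsilon$ increases or $\eta$ decreases.

Some margin is necessary. Cut the uniform law on $[0,1]$ at $1/2$, or at $1/2+\epsilon_0/2$. Both mixtures are $(0,0)$-separable and generate the same data. For large $n$ they admit the same $\epsilon_0$-accurate labels, yet no rule has risk below order $\epsilon_0$ on both.

The margin we require vanishes with $\epsilon$:
$$\eta_{\min}(\epsilon)=\frac{C_1\log(\kappa L/\alpha)}{L},\qquad L=\log(1/\epsilon).$$

### 3.3 Outlier weights

Given a set $T$ of points and a radius $\rho$, the *filtered centroid* $z(T)$ is computed as follows. Start with all weights $w_i=1$. Let $z$ be the weighted mean, and let $\lambda$ and $v$ be the top eigenvalue and unit eigenvector of the weighted covariance. If $\lambda\le5\rho^2$, return $z$. Otherwise set $t_i=\langle v,x_i-z\rangle^2$, multiply each $w_i$ by $1-t_i/\max_{r:w_r>0}t_r$, and repeat.

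### 3.4 Boundary weights and centroid update

Let $S_j$ be the set currently labelled $j$. For a level $\epsilon$ and a trial margin $\eta$, put
$$A=10^7\kappa L^4,\qquad b=\lceil A\epsilon n\rceil,\qquad \rho=12\sigma L,\qquad \gamma=\eta/300 .$$
The *duel* between clusters $j$ and $l$ starts from $u=0$ and repeats the following steps at most $A$ times.

1. Sort $S_j$ by increasing $\langle u,x\rangle$ and $S_l$ by decreasing $\langle u,x\rangle$. In each list, the *boundary set* $B$ is the first $b$ points and the *deep set* $D$ is the last $\lceil |S|/2\rceil$ points. Let $q$ be the value of $\langle u,x\rangle$ at the last point of $B$, and $M$ its value at the first point of $D$.
2. If $q_j-q_l>\gamma(M_j-M_l)$, the duel *succeeds* and returns $\hat f_{jl}(x)=\langle u,x\rangle-(q_j+q_l)/2$. We put $\hat f_{lj}=-\hat f_{jl}$.
3. Otherwise add to $u$ the vector
$$\xi=\big[z(B_j)-\gamma z(D_j)\big]-\big[z(B_l)-\gamma z(D_l)\big]. \tag{2}$$

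Thus each cluster keeps one centroid per rival, namely the running average of $[z(B)-\gamma z(D)]/(1-\gamma)$. The vector $u$ is proportional to the difference of the two centroids, so step 1 ranks points by their centroid margin. Ambiguous points receive positive weight, and confident points receive a small negative weight.

### 3.5 Level schedule and stopping criterion

**Algorithm 1 (K-Edge).** For $\epsilon=\epsilon_0,\epsilon_0/2,\epsilon_0/4,\dots$, as long as $\epsilon\ge\nu+\zeta$:

1. For $\eta=1/4,1/8,\dots$, as long as $\eta\ge\eta_{\min}(\epsilon)/2$, run the duel for every pair. Accept the first $\eta$ at which all duels succeed. If there is none, leave the outer loop.
2. Set $c(x)=j$ if $\hat f_{jl}(x)>0$ for all $l\ne j$, and $c(x)=0$ if there is no such $j$. Record $c$ with the *certificate* $\epsilon^{1+\eta/1200}$, and relabel the data by $c$.

Return the recorded rule $\hat c$ with the smallest certificate.

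## 4 Theoretical Analysis

### 4.1 Optimal error

All proofs are in Appendix A.

**A.1 (Covariance bounds).** $\kappa^{-1}\sigma^2I\preceq\Sigma_j\preceq\sigma^2I$ for all $j$.

**A.2 (Weak initialization).** The initial labelling is $\epsilon_0$-accurate, where $\epsilon_0\le(\alpha/\kappa)^{C_2}$. It may depend on the data in any way.

Let $N_j(H)=\#\{i:y_i=j,\ x_i^\circ\in H\}$. Let $\mathcal E$ be the event that, for every $j$ and every open or closed halfspace $H$, including $\mathbb R^d$,
$$N_j(H)\le2n\pi_jP_j(H)+\nu n/k^2,\qquad n\pi_jP_j(H)\le2N_j(H)+\nu n/k^2. \tag{3}$$
The Vapnik–Chervonenkis relative deviation inequalities [19, Theorem 5.1] and Sauer's lemma give $\Pr(\mathcal E)\ge1-\delta$.

In L.2–L.4 we assume A.1, A.2 and $\mathcal E$. We also assume that $\nu+\zeta\le\epsilon\le\epsilon_0$, that $\eta_{\min}(\epsilon)/2\le\eta\le1/4$, and that the current labels are $2\epsilon$-accurate. Write $G_j=\{i\in S_j:y_i=j,\ x_i=x_i^\circ\}$.

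**L.1 (Filtered centroids).** Let $|T|=N$ and $\beta\le1/10$. Suppose that $w^*\in[0,1]^T$ and $m\in\mathbb R^d$ satisfy
$$\textstyle\sum_iw_i^*\ge(1-\beta)N,\qquad\sum_iw_i^*(x_i-m)(x_i-m)^\top\preceq N\rho^2I.$$
Then the filter stops within $N$ steps, and $z(T)$ is a convex combination of $T$. Moreover, there are weights $0\le g\le w^*$ of total at least $0.8N$ whose mean $z_g$ satisfies $\|z(T)-z_g\|\le3\rho\sqrt\beta$ and $\|z_g-m\|\le1.12\rho$.

**L.2 (Clean subsets).** Let $T\subseteq S_j$ have at least $b$ points, and let $T_0$ be any set of at most $6\epsilon n$ indices. Then the hypothesis of L.1 holds with $m=m_j$, $\beta=20/A$, and $w^*$ supported on $(T\cap G_j)\setminus T_0$.

**L.3 (Extrapolation).** If the duel between $j$ and $l$ succeeds, then $P_j(\hat f_{jl}\le0)$ and $P_l(\hat f_{jl}\ge0)$ are both at most $\alpha\,\epsilon^{1+\eta/1200}$.

**L.4 (Progress).** If the mixture is $(\epsilon,\eta)$-separable, every duel succeeds.

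**Theorem 1 (K-Edge matches the best hyperplanes).** *Assume A.1 and A.2, and let $\nu+\zeta\le\epsilon_1\le\epsilon_0$. Suppose the mixture is $(\epsilon,\eta_{\min}(\epsilon))$-separable for every $\epsilon\in[\epsilon_1,\epsilon_0]$. Then, with probability at least $1-\delta$:*

*(i) $\mathcal R(\hat c)\le\epsilon_1$;*

*(ii) if the mixture is also $(\epsilon_1,\eta)$-separable for some $\eta\in[\eta_{\min}(\epsilon_1),1/4]$, then $\mathcal R(\hat c)\le\epsilon_1^{1+\eta/4800}$.*

The algorithm does not need to know $\epsilon_1$ or $\eta$. In particular, suppose the mixture is $(\epsilon,\eta)$-separable with $\eta_{\min}(\epsilon_0)\le\eta\le1/4$, and $\epsilon+\zeta+\nu\le\epsilon_0$. Then
$$\mathcal R(\hat c)\le(\epsilon+\zeta+\nu)^{1+\eta/4800}. \tag{4}$$

We next compare with all rules, linear or not. Let $p_j^{(s)}$ be the density of $m_j+(1+s)(X-m_j)$ for $X\sim P_j$, and put
$$\mathcal B(s)=\max_{j\ne l}\int\min\{p_j^{(s)},p_l^{(s)}\}.$$
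On this dilated mixture, every rule has risk at least $\mathcal B(s)/2$.

**L.5 (Hyperplanes suffice).** Assume A.1. Let $L=\log(1/\epsilon)$ and $1/L\le\eta\le1/8$. If $\mathcal B(8\eta)\le\epsilon\,(\kappa dL)^{-C_3d}$, then the mixture is $(\epsilon,\eta)$-separable.

**Theorem 2 (K-Edge matches the Bayes rule).** *Assume A.1 and A.2, and let $\eta_{\min}(\epsilon_0)\le\eta\le1/8$. Suppose $\epsilon_1\in[\nu+\zeta,\epsilon_0]$ satisfies*
$$\epsilon_1\ge\big(\kappa d\log(1/\epsilon_1)\big)^{C_3d}\,\mathcal B(8\eta).$$
*Then $\mathcal R(\hat c)\le\epsilon_1$ with probability at least $1-\delta$.*

For fixed $d$ and $\kappa$, the factor lost is polylogarithmic in the error. The next result shows that each term of (4) is needed.

**Theorem 3 (Lower bound, even with labels).** *Let $d\ge C$, $0<\eta\le1/10$ and $\epsilon_\star=\max\{\epsilon,\zeta,d/n\}\le c$. Take any procedure, which may use all the labels $y_i$. There is an $(\epsilon,\eta)$-separable, equally weighted mixture of two log-concave laws, satisfying A.1 with $\sigma=1$ and $\kappa=2$, and an adversary, such that the risk is at least $c\,\eta\,\epsilon_\star^{1+C\eta}$ with probability at least $1/2$.*

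So for two clusters, with $\eta$ and $\delta$ fixed and $\epsilon_\star\to0$, the minimax risk is $\epsilon_\star^{1+\Theta(\eta)}$. This holds whether one has all the labels or only the weak initialization.

### 4.2 The direction of the weighting

In terms of the centroid distances $a\le b$ of §1, the silhouette score is $(b^2-a^2)/(b(a+b))$. Its numerator is the centroid margin. The next result covers every nondecreasing weighting of that margin, at any temperature.

**Proposition 1 (Confidence weighting increases the error).** *Run population weighted $2$-means on $\frac12N(\theta,\Sigma)+\frac12N(-\theta,\Sigma)$, with $\theta\neq0$ and $\Sigma\succ0$, starting from the true means. At step $t$ use the weights $g_t(b^2-a^2)$, where $g_t\ge0$ is nondecreasing, is not identically zero, and grows at most exponentially. Then every iterate has risk at least that of the starting point. The inequality is strict after the first step unless $\theta$ is an eigenvector of $\Sigma$.*

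The update has the form $\mu\mapsto s_1\theta+s_2\Sigma\mu$ with $s_1,s_2>0$, so its fixed points satisfy $(I-s_2\Sigma)\mu=s_1\theta$. The optimal direction $\Sigma^{-1}\theta$ corresponds to $s_2\to-\infty$. This is why K-Edge reverses the weighting.

### 4.3 Computational complexity

There are $O(\log n)$ levels, $O(\log\log n)$ trial margins per level, and at most $A$ steps per duel. K-Edge therefore computes $O(k^2\kappa\log^6n)$ filtered centroids, a number independent of $d$. Each takes at most $n$ eigenvector computations. In exact arithmetic, the running time is polynomial in $n$, $d$, $k$ and $\kappa$.

The dependence on $\kappa$ in Theorem 1 can be removed by preconditioning. Its proof uses the lower bound in A.1 only through $\Sigma_j+\Sigma_l\succeq\kappa^{-1}\sigma^2I$, and $\mathcal E$ is affine invariant. Given constant-factor estimates $\hat\Sigma_j$, each duel can be run after whitening by $\hat\Sigma_j+\hat\Sigma_l$, which makes $\kappa$ a universal constant. Robust estimators for log-concave laws [20] provide such estimates from polynomially many samples.

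## 5 Validation on Model Families

### 5.1 Unknown noise laws

Fix $d$, $k$, the weights, and distinct points $\theta_j$. Let each $V_j:\mathbb R^d\to[0,\infty)$ be convex, positive away from $0$, and positively homogeneous of a common degree $r\ge1$. Take
$$p_j(x)\propto\exp\{-V_j(x-\theta_j)/h\},\qquad \zeta=0,$$
and let $h\to0$ and $n\to\infty$ at any relative rate. This covers Gaussians with different covariances, Laplace noise, and skewed noise built from any convex body. Here $\kappa$ is constant and $\sigma$ is proportional to $h^{1/r}$. Define
$$J=\min_{j\ne l}\min_x\max\{V_j(x-\theta_j),V_l(x-\theta_l)\},$$
$$J_E=\min_{j\ne l}\inf\{V_j(x-\theta_j):\|x-\theta_l\|<\|x-\theta_j\|\}.$$

To label the sample itself, split it into halves, run K-Edge on each half, and apply its rule to the other. Each half needs $\epsilon_0$-accurate initial labels computed from that half alone, with $\epsilon_0\to0$. Any constant-factor approximation to $k$-means provides them. We may enlarge $\epsilon_0$ so that $\epsilon_0\ge\max\{h,n^{-1/2}\}$. Cluster names are matched between the halves by nearest centroids.

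**Corollary 1 (Optimal exponent and exact recovery).** *For every $J'<J$, K-Edge mislabels at most $ne^{-J'/h}$ points with probability tending to one. Every rule has risk at least $e^{-(J+o(1))/h}$. K-Edge recovers all labels if $\limsup h\log n<J$. If $\liminf h\log n>J$, no method does, even with the densities known.*

**Proposition 2 (K-Sil does not improve the $k$-means exponent).** *Suppose the centroids are weighted means of the classes of an $o(1)$-accurate labelling, with weights in $[1,e^{\bar\tau}]$ for a fixed $\bar\tau$. Then the nearest-centroid rule has risk at least $e^{-(J_E+o_P(1))/h}$.*

This includes $k$-means, and K-Sil under the bounded-temperature assumption of [1]. It concerns small errors, so it does not contradict the gains at moderate noise reported there.

The gap between $J$ and $J_E$ is unbounded. For Laplace noise $V_j=\|\cdot\|_1$ and centres $\pm\theta$, we have $J=\|\theta\|_1$ and $J_E=\|\theta\|_2^2/\|\theta\|_\infty$. Taking $\theta=(\sqrt{d-1},1,\dots,1)$ gives $J/J_E>\sqrt{d-1}/2$. This noise is isotropic, so correcting for its covariance does not help.

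### 5.2 Gaussians in any dimension

Let the clusters be Gaussian with common covariance $\Sigma$, and put $R=\frac12\min_{j\ne l}\|\Sigma^{-1/2}(m_j-m_l)\|$. Fisher's hyperplanes show that the mixture is $(\bar\Phi((1-2\eta)R),\eta)$-separable. Since $(1-2\eta)^{-2}\le1+8\eta$ for $\eta\le1/8$, it is $(\epsilon,\eta_{\min}(\epsilon))$-separable whenever $L+8C_1\log(\kappa L/\alpha)\le R^2/2$. Theorem 1 gives
$$\mathcal R(\hat c)\le(\kappa R^2/\alpha)^{8C_1}e^{-R^2/2}+\zeta+\nu,$$
provided the right side is at most $\epsilon_0$. The first term is within a polynomial factor of the Bayes risk, although no cluster covariance is inverted.

## 6 Conclusion

Instance weighting can attain the error exponent of the best supervised hyperplanes on log-concave mixtures, with adversarial outliers and no model for the clusters. In fixed dimension it attains the Bayes exponent. The weighting that achieves this favors the ambiguous points, the opposite of K-Sil. Open problems include finding the smallest workable margin, competing with nonlinear rules in high dimension, and obtaining a version with practical constants.

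## Appendix A. Theoretical results

We use three standard facts [21, §5].

- **F.1.** Marginals of log-concave laws are log-concave, and so are their distribution functions.
- **F.2.** Let $Z$ be a real log-concave variable with mean $\mu$ and standard deviation $s>0$. Each side of $\mu$ has probability at least $1/e$, the density is at most $1/s$, and $\Pr(|Z-\mu|>ts)\le e^{1-t}$.
- **F.3.** An isotropic log-concave density on $\mathbb R^d$ is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin.

**Choice of constants.** If $\eta\ge\eta_{\min}(\epsilon)/2$, then $\epsilon^{\gamma/4}\le(\alpha/(\kappa L))^{C_1/2400}$. We fix $C_1$ so large that, whenever $L\ge3$,
$$\epsilon^{\gamma/4}\le\frac{\alpha^3}{(100A)^2}\qquad\text{and}\qquad\eta\ge\frac1L. \tag{5}$$
We then fix $C_2$ so that $\epsilon\le\epsilon_0$ implies $L\ge3$ and $\eta_{\min}(\epsilon)\le1/8$. On this range $\eta_{\min}$ is increasing in $\epsilon$.

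**Counting.** In the setting of L.2–L.4, both $S_j$ and $\{i:y_i=j\}$ have at most $3\epsilon n$ indices outside $G_j$. Also $\epsilon n\ge\nu n\ge1$, so $b\le2A\epsilon n$. By (3) and (5),
$$|S_j|\ge(\pi_j-\epsilon)n/2-2\epsilon n\ge0.4\pi_jn\ge2b. \tag{6}$$

**Proof of L.1 (Filtered centroids).** Write $|w|=\sum_iw_i$ and $g_i=w_i^*w_i$. We maintain the invariant
$$\textstyle\sum_iw_i^*(1-w_i)\le\sum_i(1-w_i^*)(1-w_i),$$
which holds initially. Its right side is at most $\beta N$, so it implies $|w|\ge|g|\ge0.8N$. Also $|w|-|g|\le\beta N$. Since $|g|(z_g-z)=-\sum_i(w_i-g_i)(x_i-z)$, Cauchy–Schwarz gives
$$|g|^2\|z_g-z\|^2\le\beta N|w|\lambda. \tag{7}$$
If $\lambda>5\rho^2$, then
$$\sum_ig_it_i\le N\rho^2+|g|\,\|z_g-z\|^2\le\Big(\frac14+\frac18\Big)|w|\lambda\le\frac12\sum_iw_it_i.$$
The update therefore increases the left side of the invariant by no more than the right side.

Each update sets at least one weight to zero, so the filter stops within $N$ steps. At that point (7) gives $\|z_g-z\|^2\le5\beta\rho^2/0.64\le9\beta\rho^2$. Finally, Jensen's inequality gives $\|z_g-m\|\le\rho\sqrt{N/|g|}\le1.12\rho$. ∎

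**Proof of L.2 (Clean subsets).** Put $e_i=x_i-m_j$. By F.2, A.1 and (3), for each unit vector $v$ at most $4\epsilon n$ indices of $G_j$ have $|\langle v,e_i\rangle|>2\sigma L=\rho/6$.

Let $W\succeq0$ have trace one, and call $i\in G_j$ *bad* if $e_i^\top We_i>\rho^2$. Draw $v\sim N(0,W)$. For a bad $i$, the event $\{|\langle v,e_i\rangle|>\rho/2,\ \|v\|\le3\}$ has probability at least $0.617-1/9>1/2$. On this event $|\langle v/\|v\|,e_i\rangle|>\rho/6$. Taking expectations shows that at most $8\epsilon n$ indices are bad.

Let $T'=(T\cap G_j)\setminus T_0$, and let $\mathcal W$ be the set of $w\in[0,1]^{T'}$ with $|w|\ge|T'|-8\epsilon n$. By the minimax theorem,
$$\min_{w\in\mathcal W}\max_W\sum_iw_ie_i^\top We_i=\max_W\min_{w\in\mathcal W}\sum_iw_ie_i^\top We_i\le|T|\rho^2,$$
where the inequality comes from deleting the bad indices. A minimizer $w^*$ has $|w^*|\ge|T|-17\epsilon n\ge(1-20/A)|T|$. ∎

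Taking $T_0=\emptyset$ shows that every filter call in a duel is well defined.

**Proof of L.3 (Extrapolation).** By (6), $q_j\le M_j$ and $M_l\le q_l$. Success then gives $q_j-q_l>\gamma(q_j-q_l)$, so $q_j>q_l$ and $u\ne0$. Put $t=(q_j+q_l)/2$ and $F(s)=P_j(\langle u,x\rangle\le s)$.

Fewer than $b$ points of $S_j$ have $\langle u,x\rangle<q_j$. By (3),
$$F(q_j)\le\frac{2(b+3\epsilon n)+\epsilon n}{n\pi_j}\le\frac{5A\epsilon}{\alpha}.$$
At least $0.2\pi_jn$ points of $S_j$ have $\langle u,x\rangle\le M_j$. By (3) again, $F(M_j)\ge0.1-2\epsilon/\alpha\ge1/20$.

Write $q_j=(1-\lambda)t+\lambda M_j$. Since $t\ge M_l$,
$$\lambda=\frac{q_j-t}{M_j-t}\ge\frac{(q_j-q_l)/2}{M_j-M_l}>\frac\gamma2.$$
By (5), $F(q_j)<1/20$, so $\lambda<1$. Log-concavity of $F$ gives
$$20F(q_j)\ge(20F(t))^{1-\lambda}(20F(M_j))^\lambda\ge(20F(t))^{1-\lambda}.$$
Therefore, using (5),
$$F(t)\le(100A\epsilon/\alpha)^{1+\gamma/2}\le(100A/\alpha)^2\epsilon^{1+\gamma/2}\le\alpha\,\epsilon^{1+\gamma/4}.$$
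The bound for $P_l$ is symmetric. ∎

**Proof of L.4 (Progress).** *Step 1: the benchmark is not steep.* Let $f$ satisfy (1), and put $\Delta=\|m_j-m_l\|$. If $\Delta\ge8\sigma L$, replace $f$ by the bisector function $\langle m_j-m_l,\,x-(m_j+m_l)/2\rangle/\Delta^2$. By F.2 and $\eta\le1/4$, it also satisfies (1).

Let $s_j$ and $s_l$ be the standard deviations of $f$ under $P_j$ and $P_l$. By F.2, $f(m_j)>0>f(m_l)$, and
$$P_j(0<f\le f(m_j))\ge1/e-\epsilon\ge1/4.$$
The density bound in F.2 gives $s_j\le4f(m_j)$, and likewise $s_l\le4|f(m_l)|$. Thus $s_j+s_l\le4$, and A.1 yields
$$\sigma\|\nabla f\|\le4\sqrt\kappa,\qquad\Delta\|\nabla f\|\le32\sqrt\kappa\,L. \tag{8}$$
The second bound follows from the first when $\Delta<8\sigma L$. For the bisector, $\Delta\|\nabla f\|=1$.

*Step 2: the centroids respect the benchmark.* By F.2, $P_j(f>9L)\le\epsilon$. Also $\mathbb E_{P_j}\max(f,0)\le5$. Let $T_0$ be the set of $i\in G_j$ with $f(x_i)\le\eta$ or $f(x_i)>9L$. By (3), $|T_0|\le6\epsilon n$.

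Apply L.2 and L.1 to $T=B_j$ and to $T=D_j$. In both cases, (8) and (5) give
$$|f(z(T))-f(z_g)|\le4\sqrt\kappa\cdot36L\sqrt{20/A}\le\frac1{4L}\le\frac\eta4,\qquad\|z(T)-m_j\|\le1.2\rho.$$
The weights $g$ are supported where $f>\eta$, so $f(z(B_j))\ge3\eta/4$.

For the deep set, integrate (3) over the halfspaces $\{f>s\}$, $0\le s\le9L$:
$$\sum_{i\in G_j\setminus T_0}f(x_i)\le10n\pi_j+9L\epsilon n\le11n\pi_j.$$
Here $|g|\ge0.8|D_j|\ge0.16\pi_jn$, so $f(z(D_j))\le70$. Symmetrically, $f(z(B_l))\le-3\eta/4$ and $f(z(D_l))\ge-70$.

Every update (2) therefore satisfies
$$\langle\nabla f,\xi\rangle\ge\tfrac32\eta-140\gamma\ge\eta,\qquad\|\nabla f\|\,\|\xi\|\le\|\nabla f\|(\Delta+3\rho)\le176\sqrt\kappa\,L.$$

*Step 3: counting updates.* Filtered centroids are convex combinations. So whenever an update is made,
$$\langle u,\xi\rangle\le q_j-q_l-\gamma(M_j-M_l)\le0.$$
After $N$ updates, $\langle\nabla f,u\rangle\ge N\eta$, while $\|u\|^2$ is at most the sum of the squared update norms. Hence $N\eta\le176\sqrt\kappa\,L\sqrt N$. Since $\eta\ge1/L$, we get $N\le176^2\kappa L^4<A-1$. The duel succeeds before reaching its cap. ∎

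**Proof of Theorem 1.** Work on $\mathcal E$. We first show that the labels are $2\epsilon$-accurate at every level $\epsilon$ reached. This holds at $\epsilon_0$. Suppose it holds at $\epsilon$, and that a margin $\eta'$ is accepted. By L.3 and $k\alpha\le1$, the recorded rule has risk at most its certificate $\epsilon^{1+\eta'/1200}$.

Apply (3) to the $k(k-1)$ halfspaces on which a cluster loses a duel. The new labelling is wrong on at most
$$\big(2\epsilon^{1+\eta'/1200}+\nu+\zeta\big)n$$
indices. If the next level $\epsilon/2$ is run, then $\nu+\zeta\le\epsilon/2$, and by (5) this count is at most $\epsilon n$. This completes the induction and shows that all certificates are valid.

At every level in $[\epsilon_1,\epsilon_0]$, some trial margin lies in $(\eta_{\min}(\epsilon)/2,\eta_{\min}(\epsilon)]$, and all its duels succeed by L.4. The algorithm therefore reaches a level $\epsilon'\in[\epsilon_1,2\epsilon_1)$.

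Under the hypothesis of (ii), the mixture is $(\epsilon',\max\{\eta,\eta_{\min}(\epsilon')\})$-separable. By L.4, the margin accepted at that level satisfies $\eta'\ge\eta/2$. By (5), $(\epsilon')^{\eta'/2400}\le1/4$, so the certificate is at most
$$\tfrac14(2\epsilon_1)^{1+\eta'/2400}\le\epsilon_1^{1+\eta/4800}.$$
This proves (ii). Part (i) is the case $\eta=\eta_{\min}(\epsilon_1)$. ∎

**Proof of L.5 (Hyperplanes suffice).** Put $\lambda=\epsilon(300dL)^{-d}$, and define the convex set
$$K_j=\{x:p_j(x)\ge\lambda(\det\Sigma_j)^{-1/2}\}.$$
In isotropic coordinates for $P_j$, F.2 shows that the cube $[-3dL,3dL]^d$ misses mass at most $de^{1-3dL}\le\epsilon/2$. The part of this cube outside $K_j$ has mass at most $\lambda(6dL)^d\le\epsilon/2$. So $P_j(K_j)\ge1-\epsilon$.

By F.3 and A.1, $K_j$ contains the ball of radius $r_0=\sigma/(9\sqrt\kappa)$ about $m_j$, and $p_j\ge\lambda\sigma^{-d}$ on $K_j$. Write $K_j^s=m_j+(1+s)(K_j-m_j)$.

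Suppose that $K_j^{4\eta}$ and $K_l^{4\eta}$ share a point $x$. By convexity, both $K_j^{8\eta}$ and $K_l^{8\eta}$ contain the ball of radius $4\eta r_0$ about $x$. On that ball, both dilated densities are at least $\lambda(2\sigma)^{-d}$. Hence
$$\mathcal B(8\eta)\ge\lambda(2\sigma)^{-d}\big(4\eta r_0/\sqrt d\big)^d>\epsilon(\kappa dL)^{-C_3d}$$
for a large enough $C_3$. This contradicts the hypothesis.

The two sets are therefore disjoint, and some nonconstant affine $g$ is nonnegative on $K_j^{4\eta}$ and nonpositive on $K_l^{4\eta}$. The means are interior points, so we may normalize to $g(m_j)-g(m_l)=1$. Then $g\ge\frac{4\eta}{1+4\eta}g(m_j)$ on $K_j$, and $g\le\frac{4\eta}{1+4\eta}g(m_l)$ on $K_l$. These two bounds differ by $4\eta/(1+4\eta)>2\eta$. Subtracting their midpoint from $g$ gives (1). ∎

**Proof of Theorem 2.** By L.5, the mixture is $(\epsilon_1,\eta)$-separable. For $\epsilon\in[\epsilon_1,\epsilon_0]$ we have $\eta_{\min}(\epsilon)\le\eta$, so Theorem 1 applies. ∎

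**Proof of Theorem 3.** Put $p=c_0\epsilon_\star$ for a small constant $c_0$, and define $R$ by
$$\bar\Phi\big((1-3\eta)R/\sqrt{1+\eta}\big)=p.$$
Then $R\ge2$ and $R^2/2\le(1+C\eta)\log(1/p)$. Let $Q_\pm=N(\pm Re_1,I)$, with densities $q_\pm$.

Choose a set $\Omega$ of at least $e^{c'd}$ unit vectors orthogonal to $e_1$, with pairwise inner products at most $1/2$. For $\omega\in\Omega$, put $u_\omega=e_1+\sqrt\eta\,\omega$. Let $P_\pm^\omega$ be $Q_\pm$ conditioned on $\pm\langle u_\omega,x\rangle>3\eta R$.

The conditioning removes mass $p$. It preserves log-concavity, keeps the covariance between $I/2$ and $I$, and leaves the mean of $\pm\langle u_\omega,x\rangle$ in $[R,1.5R]$. So each mixture $P^\omega$ is $(0,\eta)$-separable.

Fix $\omega\ne\omega'$, and consider the set
$$E=\{|x_1|\le\eta R,\ \ \langle\omega,x\rangle>4\sqrt\eta R,\ \ \langle\omega',x\rangle<-4\sqrt\eta R\},$$
where $x_1$ is the first coordinate. It lies in the supports of both $P_+^\omega$ and $P_-^{\omega'}$. Within the span of $\omega$ and $\omega'$, its last two constraints hold on the open unit ball centred at $2(4\sqrt\eta R+1)(\omega-\omega')$. That ball has Gaussian measure at least $ce^{-256\eta R^2}$. Thus
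$$\int_E\min(q_+,q_-)\ge c\,\eta R\,e^{-(1+C\eta)R^2/2}\ge2\delta_0,$$
where $\delta_0=c\,\eta\,\epsilon_\star^{1+C\eta}$ after adjusting the constants.

The risks of any rule under $P^\omega$ and $P^{\omega'}$ therefore sum to at least $2\delta_0$. So a rule has risk below $\delta_0$ for at most one $\omega$. There are three cases.

- **$\epsilon_\star=d/n$.** A labelled sample from $P^\omega$ has relative entropy $-n\log(1-p)\le2c_0d$ with respect to one from the mixture $Q$ of $Q_+$ and $Q_-$. By Fano's inequality, a uniformly random $\omega$ is identified with probability at most $(2c_0d+\log2)/(c'd)\le1/2$.
- **$\epsilon_\star=\zeta$.** With probability $p$, independently for each $i$, the adversary replaces $x_i^\circ$ by a draw from $Q_{y_i}$ conditioned on the removed halfspace. The result has law $Q$ for every $\omega$. By Markov's inequality, the budget is exhausted with probability at most $c_0$. So for some $\omega$, the risk is below $\delta_0$ with probability at most $1/|\Omega|+c_0\le1/2$.
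- **$\epsilon_\star=\epsilon$.** The mixture $Q$ is itself $(\epsilon,\eta)$-separable, using $f=x_1/(2R)$. Every rule has risk at least $\frac12\int\min(q_+,q_-)\ge\delta_0$ on it. ∎

**Proof of Proposition 1.** By symmetry, the centroids are always $\pm\mu$, and $b^2-a^2=4|\langle\mu,x\rangle|$. Put $\psi(s)=\operatorname{sign}(s)\,g_t(4|s|)$, which is odd, nondecreasing and nonconstant.

Let $z\sim N(0,\Sigma)$, $Z=\langle\mu,z\rangle$ and $m=\langle\mu,\theta\rangle$. Gaussian regression shows that the next centroid is a positive multiple of
$$\mathbb E[\psi(m+Z)(\theta+z)]=\mathbb E[\psi(m+Z)]\,\theta+\frac{\mathbb E[Z\psi(m+Z)]}{\mu^\top\Sigma\mu}\,\Sigma\mu.$$
Both coefficients are positive when $m>0$. By induction, $\mu_t=\phi_t(\Sigma)\theta$, where $\phi_t$ is a polynomial of degree $t$ with positive coefficients.

Choose an eigenvalue $\Lambda$ of $\Sigma$ at random, with probability proportional to the squared projection of $\theta$ on its eigenspace. The risk is $\bar\Phi(R_t)$, where
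$$R_t^2=\|\theta\|^2\,\frac{(\mathbb E\phi_t(\Lambda))^2}{\mathbb E[\Lambda\phi_t(\Lambda)^2]}\le\frac{\|\theta\|^2}{\mathbb E\Lambda}=R_0^2.$$
The inequality follows from Chebyshev's association inequality and Jensen's inequality. For $t\ge1$ it is strict unless $\Lambda$ is constant. ∎

**Proof of Corollary 1.** Take $J'<J_1<J_2<J$ with $J_1>0$. The sets $\{V_j(x-\theta_j)\le J_2\}$ are compact, convex and pairwise disjoint, so each pair is strictly separated by a hyperplane. Under $P_j$, the variable $V_j(X-\theta_j)/h$ has the Gamma law with shape $d/r$, and $m_j\to\theta_j$. Hence, for small $h$, the mixture is $(e^{-J_1/h},\eta)$-separable with a fixed $\eta\in(0,1/4]$.

Eventually $\eta_{\min}(\epsilon_0)\le\eta$. Take $\delta=1/n$, so that $\nu=O(\log n/n)$. Theorem 1 bounds the risk of each half's rule by
$$\max\{e^{-J_1/h},\nu\}^{1+\eta/4800}\le e^{-J_1/h}+o(1/n).$$
Each rule is independent of the half it labels. Outside an event of vanishing probability, the number $N$ of errors therefore has mean at most $ne^{-J_1/h}+o(1)$. Since $N$ is an integer, $\Pr(N>t)\le\mathbb EN/\max(t,1)$. Taking $t=ne^{-J'/h}$ proves the upper bound. If $\limsup h\log n<J$, we can choose $J'$ so that $t<1$, which gives exact recovery.

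For the converse, integrate $\min(p_j,p_l)$ over a small ball around a point attaining $J$. The normalizing constants are powers of $h$ up to fixed factors, so $\int\min(p_j,p_l)\ge e^{-(J+o(1))/h}$. This bounds the risk of every rule. It also shows that the Bayes error $r_h$ of the mixture is at least $e^{-(J+o(1))/h}$.

Given the points, the labels are independent. So any method recovers them, up to a permutation, with probability at most $k!(1-r_h)^n$. This tends to zero if $\liminf h\log n>J$. ∎

**Proof of Proposition 2.** We have $|S_j|/n\to\pi_j$ in probability, and
$$\|\mu_j-\theta_j\|\le\frac{e^{\bar\tau}}{|S_j|}\Big(\sum_{i=1}^n\|x_i-\theta_{y_i}\|+o(n)\Big)\to0$$
in probability. Fix $s>0$. For a pair $(j,l)$ attaining $J_E$, there is a closed ball on which $V_j(x-\theta_j)\le J_E+s$ and $\|x-\theta_l\|<\|x-\theta_j\|$. With probability tending to one, no point of this ball is assigned to $j$. Its $P_j$-mass is at least $e^{-(J_E+s+o(1))/h}$. Letting $s\to0$ proves the claim. ∎
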